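\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Permutation sets for segmented compressed sampling:\\ Constructions and limitations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A segmented analog-to-information converter with $K$ branches and $M$ segments builds additional samples by permuting its sub-samples. If two samples may share at most one sub-sample, then at most $K-1$ permutation sets can be used. We show that this bound is asymptotically tight, whatever the factorization of $K$, for up to about $K/2$ segments. For every large $K$ and $M<(K-K^{0.525})/2$, we construct $K-O(\min\{M^2,K^{0.525}\})$ permutation sets. In particular, for every large order $K$ there are $(1/2-o(1))K$ mutually orthogonal Latin rectangles with $(1-o(1))K$ rows. A dual construction comes within a factor $2+o(1)$ of the bound for $M\le K-2K^{0.525}$. We also prove that the constant $1/2$ is optimal among designs that change the number of branches by a small modification of a prime-order cyclic design inside its plane. This obstruction disappears over fields of square order, where we obtain $(1-o(1))K$ permutation sets with $(1-o(1))K$ segments for $K=r(r+t)$, $r$ a prime power and $t=o(r)$.
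\end{abstract}

\section{Introduction}
An analog-to-information converter (AIC) correlates a signal with $K$ waveforms in $K$ parallel branches of mixers and integrators (BMIs). In the segmented AIC of Taheri and Vorobyov \cite{TV}, each integrator is read $M$ times per period, which gives a $K\times M$ matrix of sub-samples. Permuting the entries within each column and summing along the rows produces $K$ additional samples. To keep the correlation low, any two samples may have at most one sub-sample in common. Let $I(K,M)$ be the largest number of permutation sets that can be used together under this rule. Theorem~1 of \cite{TV} states that
\begin{equation}\label{eq:upper}
I(K,M)\le K-1 .
\end{equation}
The cyclic shifts proposed in \cite{TV} attain \eqref{eq:upper} when $K$ is prime. For other $K$ they can fall far short of it. For instance, they give at most two sets when $K=30$ and $M=14$. It is therefore natural to ask how far \eqref{eq:upper} can be improved for a general number of BMIs.

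In the language of design theory, $I$ permutation sets are the same as $M-1$ mutually orthogonal $(I+1)\times K$ Latin rectangles. Equality in \eqref{eq:upper} thus requires $M-1$ mutually orthogonal Latin squares. These exist for $M\le K$ if $K$ is a prime power, and for $M\le K^{1/14.8}$ if $K$ is any large integer \cite{Wilson,Beth}. For rectangles, it is shown in \cite{HJ} that every large $(1-\varepsilon)K\times K$ Latin rectangle has an orthogonal mate, which concerns $M=3$. Small orders have been studied by computer in \cite{HW,JMOS}. Special orders can also be treated geometrically. For example, the partition of a plane into Baer subplanes \cite{Hirschfeld} gives $I+1=M=r^2-r+1$ for $K=r^2+r+1$ and a prime power $r$.

For arbitrary $K$ and $M$ proportional to $K$, the best construction known to us is the elementary one recalled in Section~\ref{sec:background}. It reaches half of \eqref{eq:upper} for up to about $K/2$ segments. When $M/K$ is a constant above $1/2$, we know of no earlier bound valid for all large $K$ beyond the one of order $K^{1/14.8}$ that comes from Latin squares.

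This paper makes three contributions. (i)~We give an explicit method for inserting new branches into a cyclic design. For all large $K$ it attains $1-o(1)$ times the bound \eqref{eq:upper} if $M<(K-K^{0.525})/2$, and $1/2-o(1)$ times the bound if $M\le K-2K^{0.525}$. (ii)~We prove that a design which lies in a plane of prime order $q$, is close to the cyclic design, and has $K\ne q$ must satisfy $\min\{I+1,M\}\le(1/2+o(1))q$. Within this class the constant $1/2$ in (i) is thus the best possible. (iii)~We show that planes of square order escape this restriction. They give $I$ and $M$ both equal to $(1-o(1))K$ when $K=r(r+t)$ with $r$ a prime power and $t=o(r)$.

The elementary step of our method replaces an entry by a new symbol and moves the displaced entry to a new position. This step is the classical prolongation of a Latin square \cite{DK}. It also underlies the partition and extension technique for permutation codes \cite{BMS,BD}, which keeps about $\sqrt q$ parallel classes of a plane of order $q$. What is new here is a choice of the displaced entries that works for almost all parallel classes and linearly many segments at once.

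Section~\ref{sec:background} sets up the model and quotes the results we use. The insertion method is developed in Section~\ref{sec:method}, and its limitation over prime fields is established in Section~\ref{sec:limit}. Section~\ref{sec:square} treats fields of square order. Numerical examples and conclusions follow in Sections~\ref{sec:numerical} and~\ref{sec:conclusion}.

\section{Background}\label{sec:background}
{\it Permutation sets:} Throughout, $M\ge2$. Let $y_{k,j}$ be the sub-sample of the $k$-th BMI on the $j$-th segment. The $i$-th permutation set consists of permutations $\pi^{(i)}_1,\ldots,\pi^{(i)}_M$ of $\{1,\ldots,K\}$, and it produces the samples
\[
y^{(i)}_k=\sum_{j=1}^M y_{\pi^{(i)}_j(k),\,j},\qquad k=1,\ldots,K .
\]
The original samples correspond to $i=0$, with every $\pi^{(0)}_j$ the identity. The two conditions in \cite[Theorem~1]{TV} together say that
\begin{equation}\label{eq:rule}
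\bigl|\{j:\pi^{(i)}_j(k)=\pi^{(l)}_j(k')\}\bigr|\le1
\quad\text{for all } 0\le i<l\le I \text{ and all } k,k'.
\end{equation}
The $(I+1)K$ samples then use distinct pairs of sub-samples on the first two segments, and \eqref{eq:upper} follows.

{\it Designs:} An $(a,M,K)$-{\it design} consists of disjoint {\it classes} ${\cal C}_0,\ldots,{\cal C}_{a-1}$ of $K$ {\it rows} each, disjoint {\it groups} ${\cal G}_1,\ldots,{\cal G}_M$ of $K$ {\it symbols} each, and bijections $\varphi_{i,j}:{\cal C}_i\to{\cal G}_j$. We require that two distinct rows have the same image in at most one group. Deleting classes or groups from a design leaves a design.

\begin{lemma}\label{lem:dual}
An $(a,M,K)$-design exists if and only if $I(K,M)\ge a-1$. It also exists if and only if an $(M,a,K)$-design exists.
\end{lemma}
\begin{proof}
Number the rows of each class by $1,\ldots,K$, and number each ${\cal G}_j$ so that $\varphi_{0,j}$ is the identity. The design condition becomes \eqref{eq:rule}, which proves the first claim. Next, join each row to its $M$ images. The design condition says that this bipartite graph has no cycle of length four, and that is symmetric in rows and symbols.
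\end{proof}

If the rows are instead numbered by their images in ${\cal G}_1$, the arrays $(\varphi_{i,j}(k))_{i,k}$, $j=2,\ldots,M$, are the mutually orthogonal $a\times K$ Latin rectangles mentioned above.

{\it Cyclic shifts:} The permutations of \cite[Example~1]{TV} are $\pi^{(i)}_j(k)=k+i(j-1)$ modulo $K$. Two indexes $i$ and $l$ satisfy \eqref{eq:rule} exactly when $K$ divides none of the numbers $(i-l)u$, $1\le u<M$. This must be checked for all pairs of indexes. For $K=8$ and $M=4$, the indexes $1$ and $5$, both of which are listed in that example, violate it.

A simple variant works for every $K$. Take a prime $p\le(K+1)/2$ and, for $0\le i,j<p$, shift modulo $K$ by the least nonnegative residue of $ij$ modulo $p$. For two classes and two groups, the alternating sum of the four shifts is nonzero modulo $p$ and has absolute value less than $K$. Hence it is nonzero modulo $K$, and we obtain a $(p,p,K)$-design. We call this the {\it reduced shift} design.

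{\it Tools:} The following published results are used.
\begin{itemize}
\item[(T1)] For all large $K$, the interval $[K-K^{0.525},K]$ contains a prime \cite{BHP}.
\item[(T2)] There is an absolute constant $C$ such that, for $z\ge2$, every interval of length $Cz^2$ contains an integer with no prime factor less than or equal to $z$ \cite{Iwaniec}.
\item[(T3)] There are absolute constants $c_0,C_0>0$ with the following property \cite{Rudnev}, \cite[Theorem~1.1]{deZeeuw}. Let $q$ be an odd prime, and let ${\cal U}$ be a set of points and ${\cal V}$ a set of planes in $\mathbb F_q^3$, with $|{\cal U}|\le|{\cal V}|$ and $|{\cal U}|\le c_0q^2$. If no line contains $m$ points of ${\cal U}$, then there are at most $C_0(|{\cal U}|^{1/2}+m)|{\cal V}|$ incidences between ${\cal U}$ and ${\cal V}$.
\end{itemize}

\section{Branch Insertion Method}\label{sec:method}
\subsection{The Idea and the Construction}
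In the cyclic design of prime order $q$, the rows are lines in a plane, a class consists of all lines of one slope, and a group consists of all points with one abscissa. We give up some slopes and some abscissas, and distribute their lines and points among the remaining classes and groups. As long as each line is mapped to a point lying on it, two rows cannot agree twice. The difficulty is to keep every map $\varphi_{i,j}$ bijective.

Let $R$ be a commutative ring with $q$ elements, and let ${\cal X}\subset R$ be a set whose distinct elements differ by units. If $R$ is a field, one may take ${\cal X}=R$. A {\it point} is a pair $(x,y)\in{\cal X}\times R$, and $x$ is its abscissa. A {\it line} is a polynomial $\ell(X)=sX+c$ over $R$. It has slope $s$ and contains the points $(x,\ell(x))$. By the choice of ${\cal X}$, two distinct lines have at most one common point.

\begin{lemma}\label{lem:insert}
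Let ${\cal A}\subset R$ and ${\cal B}\subset{\cal X}$. Let ${\cal L}_s$, $s\in{\cal A}$, be pairwise disjoint sets of $h$ lines with slopes outside ${\cal A}$. Let ${\cal Q}_x$, $x\in{\cal B}$, be pairwise disjoint sets of $h$ points with abscissas outside ${\cal B}$. Suppose that for all $s\in{\cal A}$ and $x\in{\cal B}$,
\begin{equation}\label{eq:match}
\{\ell(x)-sx:\ \ell\in{\cal L}_s\}=\{y-s\xi:\ (\xi,y)\in{\cal Q}_x\},
\end{equation}
and that this set has $h$ elements. Then an $(|{\cal A}|,|{\cal B}|,q+h)$-design exists.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Condition \eqref{eq:match} says that the old lines which lose their points to the new lines are exactly those that pass through the new points. Solving it leads to the main construction.

\begin{theorem}\label{thm:main}
Let $1<q\le K$, and suppose that every prime factor of $q$ exceeds $2M$. Then
\[
I(K,M)\ge K-1-2(K-q).
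\]
\end{theorem}
\begin{proof}
See Appendix~B.
\end{proof}

\begin{corollary}\label{cor:all}
There is an absolute constant $C_1$ such that for all large $K$, with $\Delta=K^{0.525}$,
\begin{align}
I(K,M)&\ge K-1-\min\{C_1M^2,\,2\Delta\} &&\text{if } M<(K-\Delta)/2,\label{eq:cor1}\\
I(K,M)&\ge (K-\Delta-3)/2 &&\text{if } M\le K-2\Delta.\label{eq:cor2}
\end{align}
\end{corollary}
\begin{proof}
See Appendix~B.
\end{proof}

{\bf Example 1:} Let $K=30$ and $M=14$. Two cyclic indexes that are congruent modulo $3$ violate \eqref{eq:rule}, as is seen by taking $u=10$. The cyclic shifts therefore give at most two permutation sets besides the original one. Theorem~\ref{thm:main} with $q=29$ gives $27$ sets, while the upper bound is $29$.

\subsection{Implementation and Discussion}
The permutations of Theorem~\ref{thm:main} have a closed form. Let $K<2q$, fix ${\cal H}\subset\mathbb Z_q$ with $|{\cal H}|=K-q$, and label the rows of each class and the symbols of each group by $\mathbb Z_q\cup\{\infty_\alpha:\alpha\in{\cal H}\}$. For $s\in\mathbb Z_q\setminus{\cal H}$ and $x\in\{1,3,\ldots,2M-1\}$, the construction reads
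\[
\varphi_{s,x}(c)=
\begin{cases}
\infty_\alpha, & \text{if } s(x+1)+c=\alpha x \text{ with } \alpha\in{\cal H},\\
sx+c, & \text{otherwise},
\end{cases}
\qquad
\varphi_{s,x}(\infty_\alpha)=\alpha x-s .
\]
Up to the relabeling in Lemma~\ref{lem:dual}, each permutation is a cyclic shift of $q$ branches combined with $K-q$ transpositions.

The number of samples alone could be matched by leaving $K-q$ branches idle. The point of the construction is that every permutation set uses all $KM$ sub-samples, as the scheme of \cite{TV} requires. For such schemes, the gap in \eqref{eq:upper} determines how evenly the samples represent the sub-samples. Let $\boldsymbol E$ be the $(I+1)K\times KM$ zero-one matrix that maps sub-samples to samples, and let ${\cal W}$ be the space of $K\times M$ arrays with zero column sums. A standard trace computation gives the following identity.

\begin{proposition}\label{prop:spectrum}
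For any $I$ permutation sets satisfying \eqref{eq:rule} with $K\ge2$, the space ${\cal W}$ is invariant under $\boldsymbol E^T\boldsymbol E/(I+1)$, and the eigenvalues $\mu_k$ of this matrix on ${\cal W}$ satisfy
\begin{equation}\label{eq:var}
\frac1{(K-1)M}\sum_k(\mu_k-1)^2=\frac{(M-1)(K-1-I)}{(K-1)(I+1)} .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~C.
\end{proof}

For the largest reduced shift design, where $M/K\to1/2$, the right-hand side of \eqref{eq:var} tends to $1/2$. For the designs in \eqref{eq:cor1} it is $O(K^{-0.475})$, so all but a vanishing fraction of the eigenvalues are $1+o(1)$.

\section{Limitation over Prime Fields}\label{sec:limit}
For prime $q$, Theorem~\ref{thm:main} gives up half of the abscissas, and its dual gives up half of the slopes. This happens even if a single branch is inserted. We now show that one of these two losses is unavoidable for every design of the same general kind.

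Call a design an {\it $\varepsilon$-modification over $\mathbb F_q$} if its classes can be indexed by a set ${\cal A}\subset\mathbb F_q$ and its groups by a set ${\cal B}\subset\mathbb F_q$ so that the following hold.
\begin{itemize}
\item The rows are distinct lines and the symbols are distinct points over $\mathbb F_q$, and each $\varphi_{s,x}(\ell)$ lies on $\ell$.
\item The symmetric difference of ${\cal C}_s$ and the set of lines of slope $s$ has at most $\varepsilon q$ elements.
\item The symmetric difference of ${\cal G}_x$ and the set of points with abscissa $x$ has at most $\varepsilon q$ elements.
\end{itemize}
Lines and points may thus be added, removed or exchanged, and no algebraic rule is imposed on these changes.

\begin{theorem}\label{thm:limit}
There are absolute constants $\varepsilon_0,C_2>0$ with the following property. Let $q$ be prime and $\varepsilon\le\varepsilon_0$. If an $(a,M,K)$-design with $K\ne q$ is an $\varepsilon$-modification over $\mathbb F_q$, then
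\[
\min\{a,M\}\le\left(\tfrac12+C_2\,\varepsilon^{1/3}\right)q .
\]
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

For $K=q$ the cyclic design has $a=M=q$. For an odd prime $q$ and $K=q+h$ with $1\le h\le q/2$, the design of Theorem~\ref{thm:main} with $M=(q-1)/2$ is an $(h/q)$-modification with $\min\{a,M\}=(q-1)/2$. The constant $1/2$ is therefore sharp.

\section{More Segments over Fields of Square Order}\label{sec:square}
The proof of Theorem~\ref{thm:limit} shows that, over a prime field, most new slopes and abscissas must follow rules of the form $s\mapsto\lambda s+\alpha$ and $x\mapsto(1-\lambda)x+\beta$. At least one of these maps is injective, so it needs as many unused values as used ones. Over a two-dimensional space, the scalar $\lambda$ can be replaced by a projection, and then both maps have small images. This idea gives the next result.

\begin{theorem}\label{thm:square}
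Let $r$ be a prime power, $1\le t<r$, and $K=r(r+t)$. Then
\[
I(K,M)\ge(r-1)(r-t)-1\qquad\text{for all } M\le(r-1)(r-t).
\]
The corresponding design is a $(t/r)$-modification over $\mathbb F_{r^2}$.
\end{theorem}
\begin{proof}
See Appendix~E.
\end{proof}

When $t=o(r)$, both $I$ and $M$ can be taken to be $(1-o(1))K$. In particular, Theorem~\ref{thm:limit} is false if ``prime'' is replaced by ``prime power.''

{\bf Example 2:} For $t=1$ we have $K=r(r+1)$ and $(r-1)^2=K-3r+1$. Hence $I(K,M)\ge K-3\sqrt K$ for all $M\le K-3\sqrt K$.

\section{Numerical Examples}\label{sec:numerical}
Table~\ref{tab:values} evaluates the constructions for three values of $K$ divisible by $6$. The reduced shift designs use $p=13,61,523$. Theorem~\ref{thm:main} and its dual use $q=29,131,1051$, and Theorem~\ref{thm:square} uses $t=1$ and $r=5,11,32$. Each entry remains valid for any smaller number of segments.

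\begin{table}[ht]
\centering
\caption{Achievable pairs $(M,I)$. The upper bound on $I$ is $K-1$.}
\label{tab:values}
\begin{tabular}{c|cccc}
$K$ & Reduced shifts & Theorem~\ref{thm:main} & Dual of Theorem~\ref{thm:main} & Theorem~\ref{thm:square}\\ \hline
$30$ & $(13,12)$ & $(14,27)$ & $(28,13)$ & $(16,15)$\\
$132$ & $(61,60)$ & $(65,129)$ & $(130,64)$ & $(100,99)$\\
$1056$ & $(523,522)$ & $(525,1045)$ & $(1046,524)$ & $(961,960)$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For every large $K$, the bound $K-1$ on the number of permutation sets cannot be lowered by more than $2K^{0.525}$ when $M<(K-K^{0.525})/2$. It cannot be lowered by more than a factor $2+o(1)$ when $M\le K-2K^{0.525}$. These results concern the combinatorial design of the converter and do not change its restricted isometry guarantees.

We have not determined whether the factor $2$ can be removed for all $K$ when $M/K$ is a constant in $(1/2,1)$. Theorem~\ref{thm:square} removes it for the orders $r(r+t)$ with $r$ a prime power and $t=o(r)$. Theorem~\ref{thm:limit} shows that small modifications inside planes of prime order cannot remove it, but that theorem is not an upper bound on $I(K,M)$ itself.

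\section*{Appendix A: Proof of Lemma~\ref{lem:insert}}
For $s\in{\cal A}$, let ${\cal C}_s$ consist of the $q$ lines of slope $s$ together with ${\cal L}_s$. For $x\in{\cal B}$, let ${\cal G}_x$ consist of the $q$ points with abscissa $x$ together with ${\cal Q}_x$. By the hypotheses, the classes are pairwise disjoint, so are the groups, and all have size $q+h$.

Fix $s$ and $x$, and let ${\cal D}$ be the set in \eqref{eq:match}. Since $|{\cal D}|=h$, each $c\in{\cal D}$ determines a unique $\ell_c\in{\cal L}_s$ with $\ell_c(x)=sx+c$, and a unique $p_c\in{\cal Q}_x$ on the line $sX+c$. These exhaust ${\cal L}_s$ and ${\cal Q}_x$. Define
\[
\varphi_{s,x}(sX+c)=
\begin{cases}(x,sx+c),&c\notin{\cal D},\\ p_c,&c\in{\cal D},\end{cases}
\qquad
\varphi_{s,x}(\ell_c)=(x,sx+c),\quad c\in{\cal D}.
\]
This is a bijection from ${\cal C}_s$ to ${\cal G}_x$, and it sends each line to one of its own points. If two distinct rows had the same image in two groups, they would be distinct lines with two common points, which is impossible.

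\section*{Appendix B: Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:all}}
Put $h=K-q$. If $h\ge q$ there is nothing to prove. Otherwise, take $R=\mathbb Z_q$ and ${\cal X}=\{1,\ldots,2M\}$. All prime factors of $q$ exceed $2M$, so the elements of ${\cal X}$ and their nonzero differences are units. Choose ${\cal H}\subset R$ with $|{\cal H}|=h$, and set
\begin{align*}
{\cal A}&=R\setminus{\cal H}, & {\cal L}_s&=\{\alpha X-s:\ \alpha\in{\cal H}\},\\
{\cal B}&=\{1,3,\ldots,2M-1\}, & {\cal Q}_x&=\{(x+1,\alpha x):\ \alpha\in{\cal H}\}.
\end{align*}
A line of ${\cal L}_s$ has slope outside ${\cal A}$, and its constant term determines $s$. A point of ${\cal Q}_x$ has abscissa in ${\cal X}\setminus{\cal B}$, and this abscissa determines $x$. Both sides of \eqref{eq:match} equal
\[
\{\alpha x-s(x+1):\ \alpha\in{\cal H}\}.
\]
Since $x$ is a unit, this set and ${\cal Q}_x$ each have $h$ elements. Lemma~\ref{lem:insert} gives a $(q-h,M,K)$-design. By Lemma~\ref{lem:dual}, $I(K,M)\ge q-h-1=K-1-2h$, which proves the theorem.

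For the corollary, use (T1) to choose a prime $q\in[K-\Delta,K]$. If $M<(K-\Delta)/2$, then $q>2M$, and the theorem gives $I(K,M)\ge K-1-2\Delta$. The same prime gives a $(2q-K,(q-1)/2,K)$-design. By Lemma~\ref{lem:dual}, there is then a $((q-1)/2,2q-K,K)$-design, and \eqref{eq:cor2} follows.

It remains to prove $I(K,M)\ge K-1-C_1M^2$. Take $C_1=8C$, with $C$ as in (T2). We may assume $C_1M^2<K$. By (T2), the interval $[K-4CM^2,K]$ contains an integer $q$ with no prime factor up to $2M$. Since $q>K/2>1$, the theorem applies and completes the proof of \eqref{eq:cor1}.

\section*{Appendix C: Proof of Proposition~\ref{prop:spectrum}}
Put $a=I+1$ and $d=K-a$. Let $\boldsymbol F$ be the $KM\times KM$ zero-one matrix marking the pairs of sub-samples from different segments. Let $\boldsymbol D$ mark those among these pairs that lie in no common sample. By \eqref{eq:rule},
\[
\boldsymbol E^T\boldsymbol E=a\,\mathrm{Id}+\boldsymbol F-\boldsymbol D .
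\]
Each sub-sample shares a sample with exactly $a$ sub-samples of any other segment. Hence every off-diagonal $K\times K$ block of $\boldsymbol D$ has all row and column sums equal to $d$. It follows that ${\cal W}$ is invariant under $\boldsymbol D$ and that $\operatorname{tr}\boldsymbol D^2=KM(M-1)d$.

On ${\cal W}^\perp$, which consists of the arrays with constant columns, $\boldsymbol D$ has the eigenvalue $(M-1)d$ once and the eigenvalue $-d$ with multiplicity $M-1$. The trace of $\boldsymbol D^2$ on ${\cal W}$ is therefore
\[
KM(M-1)d-M(M-1)d^2=M(M-1)da .
\]
Since $\boldsymbol F$ vanishes on ${\cal W}$, the numbers $1-\mu_k$ are the eigenvalues of $\boldsymbol D/a$ on ${\cal W}$. Dividing the last display by $a^2(K-1)M$ gives \eqref{eq:var}.

\section*{Appendix D: Proof of Theorem~\ref{thm:limit}}
Take $\varepsilon_0=\min\{1/10,c_0\}$. Since $K\ne q$, we have $\varepsilon q\ge1$, so $q\ge10$ and $q$ is odd. Let $n=\min\{a,M\}$ and write $n=(1/2+\delta)q$. We may assume $\delta>0$, and then $1\le\varepsilon q<n/5$. After deleting classes or groups, we may also assume $|{\cal A}|=|{\cal B}|=n$. Let ${\cal L}_s$ be the set of lines in ${\cal C}_s$ whose slope is not $s$, and let ${\cal Q}_x$ be the set of points in ${\cal G}_x$ whose abscissa is not $x$.

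{\it Step 1: Nothing is removed.} Call a line of slope $s\in{\cal A}$ {\it lost} if it is not in ${\cal C}_s$. Call a point with abscissa $x\in{\cal B}$ {\it lost} if it is not in ${\cal G}_x$.

Let $\ell$ be a lost line of slope $s$, and let $x\in{\cal B}$. If $(x,\ell(x))$ is not lost, it is the image of a line of ${\cal C}_s$ passing through it. That line differs from $\ell$, so it belongs to ${\cal L}_s$. Each line of ${\cal L}_s$ meets $\ell$ only once. Hence $\ell$ contains at least $n-\varepsilon q\ge4n/5$ lost points.

Likewise, let $p$ be a lost point with abscissa $x$, and let $s\in{\cal A}$. If the line of slope $s$ through $p$ is not lost, its image in ${\cal G}_x$ differs from $p$ and so belongs to ${\cal Q}_x$. Different slopes give different points of ${\cal Q}_x$. Hence $p$ lies on at least $4n/5$ lost lines.

If any line or point is lost, there is thus a lost point. The lost lines through it contain at least $(4n/5)(4n/5-1)\ge12n^2/25$ further lost points. However, there are at most $n\varepsilon q<n^2/5$ lost points in total. So nothing is lost, and
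\[
|{\cal L}_s|=|{\cal Q}_x|=h,\qquad\text{where } h=K-q \text{ and } 1\le h\le\varepsilon q .
\]
Because the classes are disjoint, all lines of ${\cal L}=\bigcup_s{\cal L}_s$ have slopes outside ${\cal A}$. Similarly, all points of ${\cal Q}=\bigcup_x{\cal Q}_x$ have abscissas outside ${\cal B}$. In particular, $n<q$.

{\it Step 2: The bijections force many incidences.} To each line $\sigma X+c\in{\cal L}_s$ assign the point $(s,\sigma,c)\in\mathbb F_q^3$. To each point $(\xi,y)\in{\cal Q}_x$ assign the plane
\begin{equation}\label{eq:plane}
\{(s,\sigma,c):\ (\xi-x)s+x\sigma+c=y\}.
\end{equation}
This gives a set ${\cal U}$ of $nh$ distinct points and a set ${\cal V}$ of $nh$ distinct planes. Let $J$ be the number of incidences between them.

There are $n^2h$ pairs $(\ell,x)\in{\cal L}\times{\cal B}$. Consider one of them, with $\ell=\sigma X+c\in{\cal L}_s$. If $\varphi_{s,x}(\ell)\in{\cal Q}_x$, we obtain an incidence between ${\cal L}$ and ${\cal Q}$ in $\mathbb F_q^2$. Since two lines share at most one point, the Cauchy--Schwarz inequality shows that there are at most $(nh)^{3/2}+nh$ such incidences.

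Otherwise $\varphi_{s,x}(\ell)=(x,\ell(x))$. The line of slope $s$ through this point lies in ${\cal C}_s$ by Step~1. It must be mapped to a different point, and hence to some $(\xi,y)\in{\cal Q}_x$. Then $y=\sigma x+c+s(\xi-x)$, which is an incidence between ${\cal U}$ and ${\cal V}$. In both cases, distinct pairs $(\ell,x)$ give distinct incidences. Therefore
\begin{equation}\label{eq:Jlow}
J\ge n^2h-(nh)^{3/2}-nh .
\end{equation}

{\it Step 3: Collinear clusters.} Put $\theta=(h/n)^{1/3}$ and $m=\lceil\theta n\rceil$. Then $\theta\le(2\varepsilon)^{1/3}<1$ and $h<m\le2\theta n$. As long as some line of $\mathbb F_q^3$ contains at least $m$ of the remaining points of ${\cal U}$, remove all remaining points on it. This produces distinct lines $\Lambda_1,\ldots,\Lambda_w$, where
\[
w\le nh/m\le\theta^2n .
\]
Let $u_i$ be the number of points removed with $\Lambda_i$, and let $v_i$ be the number of planes of ${\cal V}$ that contain $\Lambda_i$. Any other plane meets $\Lambda_i$ at most once. The points left at the end satisfy the hypotheses of (T3), since $nh\le\varepsilon q^2\le c_0q^2$. Thus
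\begin{equation}\label{eq:Jup}
J\le C_0\bigl((nh)^{1/2}+m\bigr)nh+wnh+\sum_{i=1}^wu_iv_i .
\end{equation}

{\it Step 4: Each cluster is small on one side.} At most $h<m$ points of ${\cal U}$ have the same first coordinate. Hence each $\Lambda_i$ has the form
\[
\{(s,\ \lambda s+\alpha,\ -\beta s+\gamma):\ s\in\mathbb F_q\},
\]
and $u_i\le|{\cal A}|=n$. The plane \eqref{eq:plane} contains this line exactly when
\[
\xi=(1-\lambda)x+\beta,\qquad y=\alpha x+\gamma .
\]
So $x$ determines the plane, and $v_i\le|{\cal B}|=n$.

If $\lambda\ne0$, the points counted by $u_i$ have distinct slopes $\lambda s+\alpha$, all outside ${\cal A}$, and so $u_i\le q-n$. If $\lambda=0$, the planes counted by $v_i$ have distinct values $\xi=x+\beta$, all outside ${\cal B}$, and so $v_i\le q-n$. In either case, provided $v_i>0$,
\[
\frac1{u_i}+\frac1{v_i}\ge\frac1n+\frac1{q-n}=\frac1{(1/2-\delta)n}.
\]
It follows that $u_iv_i\le(1/2-\delta)\,n\,(u_i+v_i)$, and this also holds if $v_i=0$.

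Clearly $\sum_iu_i\le nh$. To bound $\sum_iv_i$, let $e_V$ be the number of lines $\Lambda_i$ in the plane $V\in{\cal V}$. Two distinct lines lie in at most one common plane, so
\[
\sum_iv_i=\sum_{V}e_V\le\sum_V\left(1+\binom{e_V}2\right)\le nh+\frac{w^2}2 .
\]
Consequently,
\begin{equation}\label{eq:uv}
\sum_iu_iv_i\le(1-2\delta)n^2h+nw^2/4 .
\end{equation}

{\it Step 5: Comparison.} Combine \eqref{eq:Jlow}, \eqref{eq:Jup} and \eqref{eq:uv}, and divide by $n^2h$. Using $1/n\le h/n=\theta^3$, $m\le2\theta n$ and $w\le\theta^2n$, we obtain
\[
1-\theta^{3/2}-\theta^3\le C_0(\theta^{3/2}+2\theta)+\theta^2+1-2\delta+\theta/4 .
\]
Hence $2\delta\le(3C_0+4)\theta\le(3C_0+4)(2\varepsilon)^{1/3}$. The theorem follows with $C_2=3C_0+4$.

\section*{Appendix E: Proof of Theorem~\ref{thm:square}}
Let $R={\cal X}=\mathbb F_{r^2}$, and let $\operatorname{Tr}:R\to\mathbb F_r$ be the trace. Each fiber of $\operatorname{Tr}$ has $r$ elements. Write slopes as $s=(s_1,s_2)$ in a basis of $R$ over $\mathbb F_r$, and write abscissas as $x=(x_1,x_2)$ in the dual basis, so that
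\[
\operatorname{Tr}(sx)=s_1x_1+s_2x_2 .
\]
Fix ${\cal T}\subset\mathbb F_r$ with $|{\cal T}|=t$. For $k\in{\cal T}$, define the slope $\sigma_k(s)=(s_1+1,\,ks_1)$ and the abscissa $\xi_k(x)=(-kx_2,\,x_2+1)$. Set
\begin{align*}
{\cal A}&=\{s:s_1\ne0\}\setminus\{(u+1,ku):\ u\in\mathbb F_r\setminus\{0\},\ k\in{\cal T}\},\\
{\cal B}&=\{x:x_2\ne0\}\setminus\{(-ku,u+1):\ u\in\mathbb F_r\setminus\{0\},\ k\in{\cal T}\}.
\end{align*}
Each of these sets has at least $r(r-1)-t(r-1)=(r-1)(r-t)$ elements. For $s\in{\cal A}$ and $x\in{\cal B}$, let
\begin{align*}
{\cal L}_s&=\{\sigma_k(s)X+c:\ k\in{\cal T},\ \operatorname{Tr}c=-s_2\},\\
{\cal Q}_x&=\{(\xi_k(x),y):\ k\in{\cal T},\ \operatorname{Tr}y=x_1\}.
\end{align*}

Since $s_1\ne0$, the $t$ slopes $\sigma_k(s)$ are distinct and lie outside ${\cal A}$. In particular, $|{\cal L}_s|=tr$. A line of ${\cal L}_s$ determines $s_1$ through its slope and $s_2$ through the trace of its constant term, so the sets ${\cal L}_s$ are pairwise disjoint. In the same way, the sets ${\cal Q}_x$ are pairwise disjoint, have $tr$ elements each, and have abscissas outside ${\cal B}$.

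It remains to check \eqref{eq:match}. Fix $s$, $x$ and $k$. As $c$ varies, the elements $(\sigma_k(s)-s)x+c$ run through the fiber of the trace over
\[
x_1+(ks_1-s_2)x_2-s_2 .
\]
As $y$ varies, the elements $y-s\,\xi_k(x)$ run through the fiber over
\[
x_1+ks_1x_2-s_2(x_2+1).
\]
These two values are equal. Because $s_1x_2\ne0$, different $k$ give different values. Both sides of \eqref{eq:match} are therefore the same union of $t$ fibers, which has $tr$ elements.

Lemma~\ref{lem:insert} with $q=r^2$ and $h=tr$ gives an $(|{\cal A}|,|{\cal B}|,r^2+tr)$-design, and Lemma~\ref{lem:dual} gives the stated bound. Each class and each group is obtained by adding $tr=(t/r)q$ elements, so the design is a $(t/r)$-modification.

\end{document}
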